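# Counting Edges, Nodes and Triangles in Rapidly Mixing Networks: Near-Optimal Crawling for Every Approximate Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler starts at one node of a network with $n$ nodes and $m$ edges, and pays one API call for each neighbor list. It knows an upper bound $\tau$ on the relaxation time. We identify an explicit function $B$ of the degree sequence that governs the cost of counting. One crawler, with no advance knowledge of the degrees, estimates $m$ with $\tilde O(\min\{\tau m/B,\sqrt{\tau n},n\})$ calls. For every degree sequence and every $\tau$ above a constant, we prove a lower bound against all adaptive crawlers. It holds on a graph that has the given degrees up to constant factors, with multiplicities up to polylogarithmic factors. The bounds match up to polylogarithmic factors for every degree sequence when $\tau$ is polylogarithmic. They also match for all larger $\tau$ when the median edge endpoint has roughly average degree, as for power laws with exponent above 2. In the same two regimes we obtain matching bounds for counting nodes, and for counting triangles with an additive tolerance.

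**Keywords:** Graph sampling · Random walk · Network size · Triangle counting · Lower bounds

## 1 Introduction

The numbers of links, users and triangles are among the first things one wants to know about an online social network (OSN). An outside analyst usually has only a seed user and a rationed API that returns the neighbors of a known user. A random walk gives averages over the network. Totals are harder, because the scale of the network must be inferred from coincidences among the samples.

Katzir, Liberty and Somekh [2] infer the scale from repeated nodes. Wu, Long, Fu and Chen [1] infer it from common neighbors, and use it to count edges and triangles. Both guarantees are functions of the degree sequence $\mathbf d$. The first asks for about $m/\|\mathbf d\|_2$ samples to find the scale, and the second for at least $mn/\|\mathbf d\|_2^2$. Neither is always smaller than the other. Guarantees of this form suit OSNs, whose hubs are invisible to bounds in $n$ and $m$ alone. They raise a basic question: *for a given degree distribution, how many API calls does counting require?*

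We answer this question for rapidly mixing networks, up to polylogarithmic factors in the cost and in the degree histogram. Low-degree nodes can absorb only so many edges from the hubs, so the degree sequence forces some hubs to have well-connected neighbors. A parameter $B$ measures this effect. When $B$ is large, a crawler can exploit it in every graph with these degrees. When $B$ is small, the degrees can be arranged into many small pieces, and a crawler learns nothing about the scale until it enters a piece twice.

The main results are the following.

- **One crawler for all degree sequences** (Theorem 1). Given a bound $\tau$ on the relaxation time, it estimates $m$ with $\tilde O(\min\{\tau m/B,\sqrt{\tau n},n\})$ calls. Up to logarithms, $m/B$ never exceeds either sample bound above, and it can be polynomially smaller than both.
- **A lower bound for every degree sequence** (Theorem 2). For $\tau$ above a constant, it applies to all adaptive crawlers. The hard graph resembles the given sequence in the sense of Definition 1.
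- **Tight bounds for edges, nodes and triangles** (Corollary 1). The bounds match up to polylogarithmic factors if $\tau$ is polylogarithmic, or if the median edge endpoint has degree at most a polylogarithmic factor above the average. For triangles we allow an additive tolerance. Outside these two regimes a gap can remain.

Section 2 discusses earlier work. Section 3 defines the problem, the parameter $B$ and the sampling algorithm. Section 4 gives the estimators, Section 5 the lower bounds, and Section 6 comparisons on specific degree sequences. Section 7 concludes. The longer proofs are in the appendix.

## 2 Related Work

**Estimation by collisions.** Network size has been estimated from repeated nodes [2], from edges between sampled nodes [4], and from common neighbors [1,3]. Our crawler uses a version of each statistic. Ben-Hamou, Oliveira and Peres [7] count intersections of walks and estimate $m$ in $O(\tau^{3/4}\sqrt{m/d_{\min}})$ steps. They charge for every step and observe only trajectories and degrees.

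**Lower bounds.** Kanade, Mallmann-Trenn and Verdugo [5] show that the sample size in [2] is optimal when neighbors are not revealed in bulk. For the neighbor-list API, Chierichetti and Haddadan [6] construct graphs on which estimating $n$ takes $\Omega(t_{\rm mix}m/n)$ calls. They compare this with the upper bound $O(t_{\rm mix}(m/n+m/\|\mathbf d\|_2))$ and leave a gap whenever the second term dominates. In the two regimes above, our results identify what should replace that term.

**Triangles and stronger oracles.** Bera and Seshadhri [8] count triangles by random walk with single-neighbor and pair queries, and spend $\tilde O(t_{\rm mix}\sqrt m)$ queries on the edge count. Tětek and Thorup [9] show that $\tilde\Theta(m/T^{2/3})$ random edges and neighbor lists are the worst-case cost of counting $T$ triangles. Beretta, Chakrabarty and Seshadhri [10] give worst-case bounds for the average degree with random edges and structural queries. Our triangle estimator uses the familiar removal of heavy edges [9,11]. The main new work here concerns the scale.

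## 3 Problem, Background, and Sampling Algorithm

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and $T$ triangles. Put $M=2m$ and $\operatorname{vol}(A)=\sum_{v\in A}d_v$. Nodes have distinct $\ell$-bit identifiers, where $\ell=\Theta(\log n)$ is known.

A crawler receives the identifier of an arbitrary seed. A *call* on an identifier it has seen returns the set of that node's neighbors. Answers are stored, so the cost is the number of distinct nodes called. The crawler is also given an upper bound $\tau\ge1$ on the relaxation time, which is the inverse spectral gap of the lazy simple random walk.

For $0<\varepsilon<1$ we consider three problems:

- **(a)** estimate $m$ within $\varepsilon m$;
- **(b)** estimate $n$ within $\varepsilon n$;
- **(c)** given a tolerance $T_0\ge1$, estimate $T$ within $\varepsilon\max\{T,T_0\}$.

The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $\ell$ and $1/\varepsilon$.

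### 3.1 Parameters of a Degree Sequence

Number the nodes so that $d_1\ge\dots\ge d_n\ge1$. Define

$$a_k=\min\Big\{a:\sum_{v:\,d_v\le a}\min\{d_v,k\}\ge \frac{kd_k}{2}\Big\},\qquad B=\max_{1\le k\le n} d_k\sqrt{a_k(k+a_k)}. \tag{1}$$

As in the Erdős–Gallai inequalities [13], a node $v$ has at most $\min\{d_v,k\}$ neighbors among the top $k$ nodes. Hence $\sum_v\min\{d_v,k\}\ge kd_k$, and $a_k$ exists.

Let $\mu$ be the median degree of an edge endpoint. That is, $\mu$ is the least $x$ such that the nodes of degree at most $x$ have volume at least $m$. Put $\nu=m/\mu$, so that $1\le\nu\le n$. Our bounds use two functions:

$$Q(x)=\min\Big\{\frac{\tau m}{B},\ \sqrt{\tau x},\ x\Big\},\qquad R(X)=\sum_{v}\min\Big\{1,\frac{\tau d_v}{X}\Big\}. \tag{2}$$

**Example 1.** If all degrees equal $d$, then $a_k=d$ and $m/B=\Theta(\sqrt{n/d})$. If one node has degree $n/2$ and all others have degree $d\le n/2$, then $k=1$ gives $m/B=\Theta(1)$.

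**Lemma 1.** *Every simple graph without isolated nodes satisfies the following.*

1. *Fewer than $kd_k/2$ ordered edges $(u,v)$ have $u\le k$ and $d_v<a_k$.*
2. *$d_ka_k\le 2M$ for all $k$, and $B\le3M$.*
3. *$m\mu\le\|\mathbf d\|_2^2\le(1+\ln n)\min\{B^2,2nB\}$.*

*Proof.* Part 1 follows from the minimality of $a_k$. By part 1, some node has at least $d_k/2$ neighbors of degree at least $a_k$, so $d_ka_k\le2M$. Together with $kd_k\le M$, this gives $B^2\le6M^2$.

The nodes of degree at least $\mu$ have volume at least $m$, which gives the first inequality of part 3. For the second, (1) gives $kd_k^2\le B^2$. It also gives $kd_k\le2na_k$, and so $kd_k^2\le2nB$. Divide by $k$ and sum over $k$. ∎

### 3.2 Random Walks

We use three standard facts [14]. The lazy walk has stationary distribution $\pi(v)=d_v/M$.

- After $t$ steps from any start, the walk is at $v$ with probability $(1\pm Me^{-t/\tau})\pi(v)$.
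- If $Z$ counts the visits of a stationary walk of fixed length to a fixed set, then $\operatorname{Var}Z\le2\tau\,\mathbb EZ$.
- The relaxation time is twice the least $\gamma$ such that every $f:V\to\mathbb R$ satisfies

$$\min_x\sum_v d_v(f(v)-x)^2\le\gamma\sum_{uv\in E}(f(u)-f(v))^2. \tag{3}$$

### 3.3 Sampling Algorithm

Set $\eta=\varepsilon/100$, $t_0=\lceil100\tau\ell\rceil$ and $K=\lceil C\ell^3/\eta^2\rceil$, where $C$ is a large constant. By padding, we may assume that $\ell$ exceeds any given constant. We may also assume $\varepsilon\ge2^{-\ell}$, since otherwise the whole graph costs at most $1/\varepsilon$ calls.

To *sample a node*, advance the walk by $t_0$ steps and call its position. To *sample an ordered edge*, also call a uniformly random neighbor of that position. Our analysis involves fewer than $2^{20\ell}$ samples. Up to total variation distance $2^{-\ell}$, they are therefore independent stationary nodes and independent uniform edges, and we treat them as such.

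**Lemma 2.** *Drawing $r$ samples takes $O(rt_0)$ calls. If $r=\tilde O(1+m/X)$, the expected number of calls is $\tilde O(\min\{n,\tau\}+R(X))$.*

*Proof.* The first claim is clear. The first $t_0$ positions cost at most $\min\{n,t_0\}$ calls. Every later position, and every sampled neighbor, equals $v$ with probability at most $2\pi(v)$. So $v$ is called later with probability at most $\min\{1,O(rt_0)d_v/M\}$. Sum over $v$. ∎

Our stopping rules use the following terms. A statistic $Z\ge0$ is *large* if $Z\ge K$. It is *accurate* if $|Z-\mathbb EZ|\le\eta\max\{\mathbb EZ,K\}$.

**Lemma 3.**

1. *If $Z$ is accurate and large, then $Z$ and $\mathbb EZ$ agree within a factor $1/(1-\eta)$.*
2. *If $Z$ is accurate and $\mathbb EZ\ge2K$, then $Z$ is large.*
3. *If $\operatorname{Var}Z\le5\max\{\mathbb EZ,K\}^2/K$, then $Z$ is inaccurate with probability at most $5/(\eta^2K)$. This covers the case $\operatorname{Var}Z\le5\,\mathbb EZ$.*
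4. *A sum of independent variables in $[0,1]$ is inaccurate with probability at most $2e^{-\eta^2K/3}$.*

*Proof.* In part 1 we have $|Z-\mathbb EZ|\le\eta\max\{\mathbb EZ,Z\}$. Part 2 is immediate. Parts 3 and 4 are the inequalities of Chebyshev and Bernstein. ∎

## 4 Estimators of $m$, $n$ and $T$

### 4.1 Estimator of $m$

We use three procedures, each of which estimates $M$. The first two work in rounds $r=1,2,4,\dots$. Round $r$ draws fresh ordered edges $(u_i,u_i')$ and fresh nodes $y_j$, for $1\le i,j\le r$. It then tries all powers of two $h,a$ with $1\le h,a<2^\ell$.

**Adjacent samples.** Let $E_{h,a}$ be the set of ordered edges $(u,v)$ with $d_u\ge h$ and $d_v\ge a$, and let $e=|E_{h,a}|$. Compute

$$F=\sum_i\mathbf 1[(u_i,u_i')\in E_{h,a}],\qquad U=\sum_{i,j}\mathbf 1[(u_i,y_j)\in E_{h,a}]\,\frac{ha}{d_{u_i}d_{y_j}}.$$

Their means are

$$\mathbb EF=\frac{re}{M},\qquad \mathbb EU=\frac{r^2eha}{M^2}. \tag{4}$$

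If both statistics are large, output $\widehat M=rhaF/U$.

**A common neighbor.** Let $D_a(z)$ be the number of neighbors of $z$ that have degree at least $a$. The lists of the $y_j$ determine, for every node $z$, the score

$$\sigma(z)=\sum_j\mathbf 1[zy_j\in E,\ d_{y_j}\ge a]\,\frac{a}{d_{y_j}},\qquad\text{with}\quad \mathbb E\sigma(z)=\frac{raD_a(z)}{M}. \tag{5}$$

A node with a large score is a *candidate*. If there are candidates, choose 20 of them uniformly with replacement. For each chosen $z$, call $z$ and then call $512K$ independent uniform neighbors of $z$. Let $J$ count those of degree at least $a$. If $J$ is large, output

$$\widehat M=\frac{ra\,d_zJ}{512K\,\sigma(z)}.$$

The estimators of [1,3] add up all common neighbors. Here the crawler singles one out and calls it. This finds a useful hub even if the walk never visits it.

**Repeated nodes.** This procedure has its own walk and works in epochs. At the start of an epoch, let $A$ be the set of nodes it has called so far, initially just the seed. Walk for $t_0$ steps, and let $Z_L$ count the visits to $A$ among the next $L$ positions. For $L=\lceil K\tau\rceil,2\lceil K\tau\rceil,4\lceil K\tau\rceil,\dots$, test whether $Z_L/\tau$ is large. If so, output $\widehat M=L\operatorname{vol}(A)/Z_L$. As soon as the nodes called by this procedure have volume at least $2\operatorname{vol}(A)$, abandon the epoch and start a new one.

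The crawler alternates its calls between the rounds and the epochs. At the first output it returns $\widehat m=\widehat M/2$.

### 4.2 Estimators of $n$ and $T$

Both estimators first compute $\widehat m$ and then use fresh samples.

For nodes we use inverse degrees, as in [2]. For $r=1,2,4,\dots$, compute $Z=\sum_{j\le r}1/d_{y_j}$. When $Z$ is large, output $\widehat n=2\widehat mZ/r$.

For triangles we keep a guess $\bar T$, initially $\max\{T_0,(2\widehat m)^{3/2}\}$. Put $\theta=3\bar T^{1/3}/\eta$. An edge is *light* if its ends have at most $\theta$ common neighbors. A triangle with $j\ge1$ light edges has weight $1/j$.

1. Sample $r=\lceil K\widehat m\theta/\bar T\rceil$ edges.
2. List the pairs $(i,z)$ such that the $i$-th edge is light and forms a triangle with $z$. Let $P$ be their number.
3. Choose $K$ of these pairs uniformly with replacement, call their third nodes, and compute the average weight $\bar w$ of their triangles.
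4. Set $\widehat T=\widehat mP\bar w/r$, or $\widehat T=0$ if $P=0$.

If $\widehat T\ge\bar T/4$ or $\bar T\le T_0$, output $\widehat T$. Otherwise halve $\bar T$ and repeat.

### 4.3 Accuracy and Cost Analysis

**Theorem 1.** *Let $G$ be any connected graph with relaxation time at most $\tau$, and let the seed be arbitrary. For each problem, with probability at least $0.9$ the crawler is correct and its number of calls is*

- *(a) $\tilde O(Q(n))$ for edges;*
- *(b) $\tilde O(Q(n)+R(n))$ for nodes;*
- *(c) $\tilde O\big(Q(n)+R(\max\{T,T_0\}^{2/3})\big)$ for triangles.*

*Here $Q$ and $R$ refer to the degree sequence of $G$, which the crawler is not given.*

*Proof.* See Appendix A. ∎

## 5 Lower Bounds

**Definition 1.** A graph $H$ *resembles* a sequence $\mathbf d=(d_1,\dots,d_n)$ if there is a map $\phi$ from $V(H)$ onto $\{1,\dots,n\}$ with two properties. The degree of each node $x$ is within a factor $C_0$ of $d_{\phi(x)}$, and each index has at most $C_0\log_2^3n$ preimages. Here $C_0$ is a sufficiently large absolute constant.

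**Theorem 2.** *There is an absolute constant $\tau_0$ with the following property. Let $\mathbf d$ be the degree sequence of any simple graph without isolated nodes. Let $\tau\ge\tau_0$ and $1\le T_0\le m^{3/2}$, and let $\ell$ be a sufficiently large constant multiple of $\log n$. Suppose a crawler solves one of the three problems, with $\varepsilon=1/4$ and success probability at least $0.9$, on all graphs of relaxation time at most $\tau$.*

*Then there are a bipartite graph that resembles $\mathbf d$ and has relaxation time at most $\tau$, and a seed in it, such that with probability at least $1/2$ the number of calls is*

- *(a) $\tilde\Omega(Q(\nu))$ for edges;*
- *(b) $\tilde\Omega(Q(\nu)+R(n))$ for nodes;*
- *(c) $\tilde\Omega(Q(\nu)+R(T_0^{2/3}))$ for triangles.*

*All parameters refer to $\mathbf d$. Part (a) holds even if the crawler must be correct only on graphs that also resemble $\mathbf d$.*

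*Proof.* See Appendix B. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the bounds of Theorems 1 and 2 agree up to polylogarithmic factors in both of the following cases. For triangles we compare worst cases at a fixed tolerance $T_0$.*

1. *$\tau\le\log^{O(1)}n$, and $\mathbf d$ is arbitrary.*
2. *$\mu\le(m/n)\log^{O(1)}n$, and $\tau\ge\tau_0$ is arbitrary.*

*Proof.* In case 1 we have $Q(n)=\tilde O(m/B)$. Lemma 1(3) gives $m/B=\tilde O(\sqrt\nu)$, so $Q(\nu)=\tilde\Omega(m/B)$. In case 2 we have $\nu=\tilde\Omega(n)$. ∎

The rest of this section constructs the hard graphs.

### 5.1 Breaking the Degree Sequence into Gadgets

For a power of two $h$, *class $h$* consists of the nodes with $h\le d_v<2h$. Let $n_h$ be its size. There are at most $\ell$ nonempty classes, and $M/2\le\sum_hhn_h\le M$.

**Lemma 4.** *Every nonempty class $h$ has a host class $b=b(h)$ such that*

$$n_b\ge\frac{h}{2\ell},\qquad bn_b\ge\frac{hn_h}{4\ell},\qquad hb\le2M,\qquad h^2b(n_h+b)\le B^2. \tag{6}$$

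*The smallest class $\delta$ with $\delta n_\delta\ge M/(8\ell^2)$ satisfies*

$$\delta\le\mu,\qquad \delta^2\le2M,\qquad \delta^2M\le2\ell B^2. \tag{7}$$

*Proof.* Let $k$ be the number of nodes of degree at least $h$, so $k\ge n_h$ and $d_k\ge h$. By (1), some class $b\le a_k$ has $n_b\min\{2b,k\}\ge kh/(2\ell)$. This gives the first two inequalities of (6). The other two follow from Lemma 1(2) and the definition of $B$.

The nodes of degree at most $\mu$ have volume at least $M/2$. So some class $h\le\mu$ has $hn_h\ge M/(4\ell)$, and $\delta\le\mu$. Now take any class $h$ with $hn_h\ge M/(2\ell)$. By (6), both $h$ and $b(h)$ are at least $\delta$. The last two inequalities of (6) then give the rest of (7). ∎

A *foot of demand $b$* is a node that will later receive $b$ additional edges. We form *gadgets* as follows.

- Each node of a class $h\le\delta$ becomes a single foot of demand $h$.
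- For a class $h>\delta$, put $b=\min\{b(h),\delta\}$. Split the class into $\lceil n_h/b\rceil$ sets of at most $b$ nodes, called *hubs*. Join each set completely to $h$ new feet of demand $b$.

The *weight* $w$ of a gadget is its total demand, which is a power of two. Let $W$ be the total weight. By (6),

$$M/2\le W\le3\ell M,\qquad \sum_{\text{gadgets with hubs}}w^2\le\ell B^2. \tag{8}$$

### 5.2 Joining the Gadgets

Fix a power of two $t$ with $1\le t\le M/\delta$. Put $s=\max\{\delta,4t\}$ and $g=s/(4t)$, so $1\le g\le\delta$.

**Rooms.** Take a bounded-degree bipartite expander with $s/\delta$ nodes on each side [15]. Replace each node by $\delta$ copies and each edge by $K_{\delta,\delta}$. The result is a *room*. It has $s$ left nodes, $s$ right nodes, degrees $\Theta(\delta)$ and relaxation time $O(1)$.

Each room accepts feet of total demand at most $s\delta$. A gadget of weight $w>s\delta$ gets $w/(s\delta)$ rooms of its own, and its feet are divided evenly among them. The other gadgets are packed whole into rooms in decreasing order of weight. Since weights are powers of two, all these rooms except the last are full. Add empty rooms if needed, so that the total number $c$ of rooms exceeds a large constant. Then $W/(s\delta)\le c\le W/(s\delta)+O(1)$.

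Within a room, join each foot of demand $b$ to the next $b$ left nodes in cyclic order. Each left node receives at most $\delta$ such edges.

**Districts.** A *district* is a connected component of the graph built so far. If the districts contain $c_1,c_2,\dots$ rooms, then (7) and (8) give

$$\rho:=\sum_i\frac{c_i^2}{c^2}\le\frac1c+\frac{\ell B^2}{(cs\delta)^2}\le\frac{2s\delta}{M}+\frac{4\ell B^2}{M^2}\le\frac{8t\delta}{M}+\frac{8\ell B^2}{M^2}. \tag{9}$$

**Doors and corridors.** For an integer $\Lambda\ge1$, the random graph $G_\Lambda$ starts from $\Lambda$ copies of every district. Split the left side of each room into four *slots*, and each slot into $t$ groups of $g$ nodes. Independently in each slot, choose a uniform group as its *door*.

Pair all $4\Lambda c$ slots by a uniform perfect matching. For each pair add a *corridor*, which is a copy of $K_{\delta,\delta}$. Join one side of it, the *outer* side, completely to both doors. Finally, assign distinct identifiers uniformly at random. The seed is a fixed right node of a uniformly chosen room.

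The matching defines a 4-regular multigraph on the rooms. With probability tending to one as the number of rooms grows, such a multigraph has edge expansion at least an absolute constant [16,17]. Call such an outcome *expanding*. By the choice of $c$, it has probability at least $0.99$.

The graph $G_\Lambda$ is simple and bipartite. It has exactly $\Lambda$ times as many nodes and edges as $G_1$. Appendix B proves the next two lemmas.

**Lemma 5.** *The graphs $G_1$ and $G_2$ resemble $\mathbf d$. For every $\Lambda$, each expanding outcome of $G_\Lambda$ has relaxation time $O(t)$.*

**Lemma 6.** *Let $q=t/(16000\sqrt\rho)$. For any crawler making at most $q$ calls, its views of $G_1$ and $G_\Lambda$ are within total variation distance $0.02$.*

## 6 Comparisons on Specific Degree Sequences

By Lemma 1(3), $m/B$ is at most $O(\log n)$ times the smaller of $m/\|\mathbf d\|_2$ and $mn/\|\mathbf d\|_2^2$. Table 1 shows that it can be much smaller than both.

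**Table 1.** Stationary samples used to find the scale, up to polylogarithmic factors.

| Degree sequence | Guarantee of [2] | Guarantee of [1], at least | This paper |
|---|---|---|---|
| $d$-regular | $\sqrt n$ | $n/d$ | $\sqrt{n/d}$ |
| One degree $n/2$, all others $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ | $1$ |
| Power law with exponent in $(2,3)$ | $m/d_1$ | $mn/d_1^2$ | $n/d_1$ |

For power laws, fix $0<\beta<1$ and consider a graphical sequence $d_i=\lfloor d_n(n/i)^\beta\rfloor$. Its exponent is $1+1/\beta$. At least $n/2$ nodes have degree at most $2d_n$. Since $kd_k\le n\min\{d_n,k\}$, it follows that $d_n\le a_k\le2d_n$ for all $k$. Also $m=\Theta(nd_n)$ and $\mu=\Theta(d_n)$, so $B=\Theta(d_n(d_1+\sqrt m))$.

Every graph resembling this sequence has minimum degree $\Omega(d_n)$, so its own parameter is $\Omega(B)$. Thus, for every $\tau\ge\tau_0$, the worst-case cost of counting edges on the resembling graphs of relaxation time at most $\tau$ is

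$$\tilde\Theta\Big(\min\Big\{\frac{\tau n}{d_1+\sqrt m},\ \sqrt{\tau n},\ n\Big\}\Big).$$

In this family, hubs start to lower the first term when their degree exceeds $\sqrt m$.

## 7 Conclusion

In rapidly mixing networks, the API cost of counting edges is $m/B$ for every degree distribution, up to polylogarithmic factors and resemblance. Collisions at distance at most two attain this cost, and no more elaborate crawl improves it in the worst case. Nodes and triangles each add one explicit term.

Two limitations remain. The hard graph only resembles the given sequence, and we do not claim the lower bound for exact degree sequences. Also, when $\tau$ is large and the median edge endpoint has degree far above the average, the bounds $Q(\nu)$ and $Q(n)$ can differ polynomially.

## Appendix

## A Proof of Theorem 1

The argument examines $O(\ell)$ rounds, $O(\ell)$ epochs with $O(\ell)$ tests each, and $O(\ell)$ triangle guesses. It uses Chebyshev's inequality $O(\ell^3)$ times, each with failure probability $O(1/(\eta^2K))$. It applies Lemma 3(4) to $O(\ell^22^\ell)$ scores. For large $C$, all these events hold together with probability at least $0.98$, and we assume that they do. Each of the at most two bounds on expected cost is converted by Markov's inequality, at a loss of $0.01$ in probability.

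**The rounds are correct.** We have $\operatorname{Var}F\le\mathbb EF$. Write $U=\sum_{i,j}\psi(u_i,y_j)$. The kernel $\psi$ lies in $[0,1]$. With either argument fixed, its mean over the other is at most $ha/M$. Terms that share no sample are independent, so (4) gives

$$\operatorname{Var}U\le r^2\,\mathbb E\psi+2r^3\,\frac{ha}{M}\,\mathbb E\psi=\mathbb EU+\frac{2(\mathbb EU)^2}{\mathbb EF}$$

whenever $e>0$. If $\mathbb EF<K/2$, an accurate $F$ is not large and nothing is output. Otherwise Lemma 3(3) applies to $U$ as well.

For the common-neighbor procedure, given $z$, the variable $J$ is binomial with mean $512KD_a(z)/d_z$. In both procedures, replacing the two statistics in the output by their means gives exactly $M$. By Lemma 3(1), any output lies in $(1\pm3\eta)M$.

**The rounds stop by $r=O(KM/B)$.** Let $k$ attain the maximum in (1). Let $h$ and $a$ be the largest powers of two not exceeding $d_k$ and $a_k$, respectively.

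*Case 1: $k\ge a_k$.* Here $B^2\le2ka_kd_k^2\le2k^2d_k^2$. Lemma 1(1) gives $e\ge kd_k/2$, and therefore $e\ge B/3$ and $eha\ge B^2/16$. Once $r\ge6KM/B$, both means in (4) are at least $2K$. The adjacent-samples procedure then produces an output.

*Case 2: $k<a_k$.* Let $k'$ be the number of nodes of degree greater than $8d_k$. We claim that $k'<k/8$. Otherwise $k'<k$ and $k'd_{k'}>kd_k$, so (1) gives $a_{k'}\ge a_k$. Then

$$d_{k'}\sqrt{a_{k'}(k'+a_{k'})}>8d_k\sqrt{a_k(k+a_k)/8}>B,$$

which is impossible.

By Lemma 1(1), fewer than $2k/3$ of the top $k$ nodes have more than $3d_k/4$ neighbors of degree below $a_k$. So more than $k/3$ nodes $z$ have $D_a(z)\ge d_k/4$. Consider the round with

$$\frac{8KM}{ad_k}\le r<\frac{16KM}{ad_k}.$$

Since $B\le3ad_k$, this round has $r=O(KM/B)$. By (5) and Lemma 3(2), all the nodes just identified are candidates. As $k'<k/8$, more than half of all candidates have degree at most $8d_k$.

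Every candidate has $\mathbb E\sigma(z)\ge K/2$, and hence $D_a(z)\ge d_k/32$. A candidate of degree at most $8d_k$ therefore has $\mathbb EJ\ge2K$ and produces an output. One is chosen with probability at least $1-2^{-20}$.

In both cases, Lemma 2 bounds the cost of the samples by $\tilde O(\tau m/B)$. The other calls number $\tilde O(1)$, which is within this bound because $B\le6m$.

**The epochs.** There are at most $2\ell+1$ epochs, since the called volume doubles each time and $M\le4^\ell$. Condition on the start of an epoch, and define $Z_L$ as if the epoch were never abandoned. By Section 3.2, $Z_L/\tau$ has mean $L\operatorname{vol}(A)/(\tau M)$ and variance at most twice its mean. By Lemma 3, any output lies in $(1\pm3\eta)M$, and the epoch does not pass

$$L^*=4K\tau M/\operatorname{vol}(A).$$

To bound its cost, put $x=\operatorname{vol}(A)/\sqrt{K\tau n}$ and count three kinds of calls.

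- The first $t_0$ steps cost at most $\min\{n,t_0\}\le\sqrt{nt_0}$ calls.
- At most $\operatorname{vol}(A)/x+1=\sqrt{K\tau n}+1$ new nodes of degree above $x$ are called before the epoch is abandoned.
- Nodes of degree at most $x$ have stationary mass at most $nx/M$. The expected number of visits to them in $L^*$ steps is $O(\sqrt{K\tau n})$.

The epochs thus cost $\tilde O(\sqrt{\tau n})$ calls in total. Alternation at most doubles the smaller of the two costs, and no crawl costs more than $n$. This proves (a).

**Nodes.** The statistic $Z$ has mean $rn/M$ and variance at most its mean. By Lemma 3, the output lies in $(1\pm\varepsilon)n$ and appears by $r\le4KM/n$. Apply Lemma 2 with $X=n$, and note that $\min\{n,\tau\}=O(Q(n))$. This proves (b).

**Triangles.** A graph with $x$ edges has at most $x^{3/2}$ triangles. In particular, the first guess satisfies $\bar T\ge T$. Consider any guess with this property, and let $T'$ count the triangles that have a light edge. At most $3T/\theta$ edges are not light, so

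$$0\le T-T'\le(3T/\theta)^{3/2}\le\eta T.$$

For a uniform edge, let $Y$ be the total weight of its triangles if it is light, and $0$ otherwise. Then $\mathbb EY=T'/m$ and $0\le Y\le\theta$. The sample mean $\bar Y$ therefore satisfies

$$\operatorname{Var}(m\bar Y)\le m\theta T/r\le2\bar T^2/K.$$

Given the sampled edges, $P\bar w/r$ has mean $\bar Y$. Its relative variance is at most $9/K$, because weights lie in $[1/3,1]$. Chebyshev's inequality gives $|m\bar Y-T'|\le\eta\bar T$ and $P\bar w/r\in(1\pm\eta)\bar Y$. Since $\widehat m\in(1\pm3\eta)m$, we obtain

$$|\widehat T-T|\le10\eta\bar T.$$

If the procedure continues, then $T\le\bar T/2$, so the next guess is again at least $T$. If it stops, then $\bar T\le\max\{7T,T_0\}$, so the error is at most $\varepsilon\max\{T,T_0\}$. Every guess used is at least $\max\{T,T_0\}/2$. Hence the total number of sampled edges is $\tilde O(1+m/\max\{T,T_0\}^{2/3})$, and only $\tilde O(1)$ third nodes are called. Lemma 2 gives (c). ∎

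## B Proof of Theorem 2

### B.1 Proof of Lemma 5

**Resemblance.** Each node of class $h$ has become a single foot or a hub, of degree exactly $h$. Map it to its own index.

A new foot of demand $b$ has degree between $b$ and $2b$. If $b<\delta$, then by (6) a class $h$ creates at most $hn_h/b+h\le6\ell n_b$ such feet. Spread them evenly over class $b$. This adds $O(\ell^2)$ preimages per index.

All remaining nodes have degree $\Theta(\delta)$. They are room nodes, corridor nodes and new feet of demand $\delta$. Since $s\le4M/\delta$, their number is

$$O(W/\delta+s)=O(\ell M/\delta)=O(\ell^3n_\delta).$$

Spread them evenly over class $\delta$. This handles $G_1$, and for $G_2$ all the counts double.

**Relaxation time.** Fix a function $f$ on the nodes, and write

$$\mathcal E=\sum_{uv}(f(u)-f(v))^2,\qquad \mathcal V(Y,x)=\sum_{v\in Y}\deg(v)(f(v)-x)^2,$$

where the first sum runs over all edges. For disjoint sets $Y,Y'$, let $\mathcal E(Y,Y')$ be the part of $\mathcal E$ on the edges between them. Suppose each node of $Y$ sends at least an $\alpha$ fraction of its edges to $Y'$. Summing $(f(v)-x)^2\le2(f(v)-f(u))^2+2(f(u)-x)^2$ over those edges gives

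$$\mathcal V(Y,x)\le\frac2\alpha\big(\mathcal E(Y,Y')+\mathcal V(Y',x)\big). \tag{10}$$

Rooms have relaxation time $O(1)$, and their nodes have total degree $O(\delta)$. By (3), there are numbers $f_S$, one for each room $S$, with $\sum_S\mathcal V(S,f_S)=O(\mathcal E)$.

Let $Y$ be the outer side of a corridor that is attached to a door $D$ of room $S$. Its nodes have degree at most $3\delta$, so (10) with $\alpha=g/(3\delta)$ gives

$$\mathcal V(Y,f_S)\le\frac{6\delta}{g}\big(\mathcal E(Y,D)+\mathcal V(D,f_S)\big).$$

Summed over all corridor ends, this is $O((\delta/g)\mathcal E)$.

If the corridor joins rooms $S$ and $S'$, then $\operatorname{vol}(Y)\ge\delta^2$ implies

$$\delta^2(f_S-f_{S'})^2\le2\mathcal V(Y,f_S)+2\mathcal V(Y,f_{S'}).$$

So the sum of $(f_S-f_{S'})^2$ over all corridors is $O(\mathcal E/(g\delta))$. In an expanding outcome, the room multigraph has a constant spectral gap by Cheeger's inequality [15]. With $x$ the average of the $f_S$, we get

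$$s\delta\sum_S(f_S-x)^2=O\big((s/g)\mathcal E\big)=O(t\mathcal E).$$

A room and its adjacent outer sides have volume $O(s\delta)$, and $\delta/g\le4t$. Hence rooms and outer sides contribute $O(t\mathcal E)$ to $\mathcal V(V,x)$. Finally, apply (10) with $\alpha=1/2$ to the inner sides of the corridors, then to the feet, and then to the hubs. This gives $\mathcal V(V,x)=O(t\mathcal E)$, and (3) completes the proof. ∎

### B.2 Proof of Lemma 6

We use a birthday argument in the style of [12], and give the crawler extra information. To *reveal* a district is to disclose which district of Section 5.2 it copies, together with the identifiers and roles of all its nodes, but not its doors.

The seed's district is revealed at the start. When a call hits an unknown door, we disclose that door, its corridor, and the slot and door at the other end, and we reveal the district there. Any other call tells the crawler at most that one group is not a door. The true API answers are determined by this information.

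Define an *ideal process* in which each newly found door leads to a fresh district with fresh random identifiers. The type of that district and the entry slot are chosen uniformly among the $4c$ slots of $G_1$. The type of the seed's room is also uniform. This process does not depend on $\Lambda$.

**Few doors are found.** In a slot where fewer than $t/2$ groups have been ruled out, a call finds the door with probability at most $2/t$. At most $2q/t$ slots receive $t/2$ or more calls. So in the ideal process, $q$ calls find at most $4q/t$ doors in expectation. Put $j=\lfloor1/(20\sqrt\rho)\rfloor$. The probability of finding more than $j$ doors is at most

$$\frac{4q}{t(j+1)}\le\frac{80q\sqrt\rho}{t}=\frac1{200}.$$

**No district is entered twice.** Let $\xi_0,\xi_1,\dots$ be independent uniform slots of $G_\Lambda$. Use $\xi_0$ to choose the seed's room. Expose the matching as doors are found, choosing each partner by rejection sampling from all slots. Let $\xi_i$ be the first proposal for the $i$-th door.

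If $\xi_0,\dots,\xi_j$ lie in distinct districts, these first proposals are all accepted. The run then coincides with the ideal process driven by the types of the $\xi_i$, until a $(j+1)$-st door is found. Two of these slots share a district with probability at most

$$\binom{j+1}2\frac{\rho}{\Lambda}\le j^2\rho\le\frac1{400}.$$

For every $\Lambda$, the view of $G_\Lambda$ is therefore within distance $0.01$ of the ideal view. The lemma follows from the triangle inequality. ∎

### B.3 Hiding a Small Subgraph

The next lemma adapts the hidden stars of [6] and the hidden cliques of [11] to arbitrary degrees.

**Lemma 7.** *Let $H$ have relaxation time at most $t'$, where $t'\ge1$. Let $H'$ have $X$ nodes of degree one, volume at most $3X$, and relaxation time $O(1)$. Let $\kappa\ge1$, and suppose that*

$$R_H:=\sum_{v\in V(H)}\min\{1,\kappa\deg(v)/X\}\ge4\ell.$$

*Then $H'$ can be attached to $H$ at random so that the result always has relaxation time $O(\kappa t')$, and the list of any given node of $H$ changes with probability at most $4\ell/R_H$.*

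*Proof.* Some degree class $h$ of $H$ contributes at least $R_H/\ell$ to the sum. Let $n'$ be its size and put $p=\lceil X/(\kappa h)\rceil$. Then $n'/p\ge R_H/(4\ell)\ge1$. Choose $p$ distinct nodes of this class uniformly at random. Join $y=\lceil X/\kappa\rceil$ distinct degree-one nodes of $H'$ to them by one edge each, with at most $h$ new edges at each chosen node. The probability bound follows, and no degree more than doubles.

Fix $f$, and let $f_H$ and $f_{H'}$ attain the minimum in (3) on the two parts. For each new edge $vz$,

$$(f_H-f_{H'})^2\le3\big[(f_H-f(v))^2+(f(v)-f(z))^2+(f(z)-f_{H'})^2\big].$$

Summing over the new edges gives $y(f_H-f_{H'})^2=O(t'\mathcal E)$. Since $\operatorname{vol}(H')\le3\kappa y$, we obtain $\mathcal V(V,f_H)=O(\kappa t'\mathcal E)$ on the whole graph. Apply (3). ∎

We use two choices of $H'$.

- For nodes, take a star with $X=|V(H)|$ leaves. It more than doubles the node count.
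- For triangles, take a clique on $x=\lceil3T_0^{1/3}\rceil$ nodes, with $x$ leaves at each node. It has at least $T_0$ triangles, and $X=x^2\le16T_0^{2/3}$.

Both have relaxation time $O(1)$ by (3) and (10).

### B.4 Completing the Proof

Let $\tau_0$ be a large constant. All graphs below have $n^{O(1)}$ nodes, so $\ell$-bit identifiers suffice.

**The term $Q(\nu)$.** Let $t$ be the largest power of two not exceeding $\min\{\tau/\tau_0,M/\delta\}$, and let $q$ be as in Lemma 6. By (9),

$$q=\tilde\Omega\big(\min\{\sqrt{tM/\delta},\ tM/B\}\big).$$

We have $M/\delta\ge\nu$ by (7), and $M/B\ge1/3$ by Lemma 1. Whichever quantity limits $t$, it follows that $q=\tilde\Omega(Q(\nu))$.

Suppose that on every expanding outcome of $G_1$ the crawler stops within $q$ calls with probability at least $1/2$. Then on the random graph $G_1$ it stops within $q$ calls and answers correctly with probability at least $0.99\cdot0.4>0.39$. By Lemma 6, on $G_\Lambda$ it gives, within $q$ calls, an answer that is correct for $G_1$ with probability at least $0.37$. So it does this with probability at least $0.36$ on some expanding outcome $H$ of $G_\Lambda$. By Lemma 5, $H$ has relaxation time $O(t)\le\tau$.

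For edges and nodes, take $\Lambda=2$. No answer is within relative error $1/4$ of both a number and its double, so the crawler fails on $H$ with probability at least $0.36$. This is a contradiction. Both $G_1$ and $G_2$ resemble $\mathbf d$, which proves the last sentence of the theorem.

For triangles, the answer in question is at most $T_0/4$, because $G_1$ is bipartite. Take $\Lambda=\lceil640\ell(q+1)\rceil$, and attach the clique to $H$ by Lemma 7 with $\kappa=1$. Since $X\le16m$ and $G_1$ has volume at least $m$, we have $R_H\ge\Lambda/16\ge40\ell(q+1)$. The new graph has relaxation time $O(t)\le\tau$. The first $q$ calls meet a changed list with probability at most $0.1$. So with probability at least $0.26$ the crawler answers at most $T_0/4$ on a graph with at least $T_0$ triangles. This is again a contradiction.

Thus, for each problem, on some expanding outcome of $G_1$ the crawler makes more than $q$ calls with probability at least $1/2$.

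**The terms $R(n)$ and $R(T_0^{2/3})$.** Now use the construction with $t=1$, and fix an expanding outcome $H$ of $G_1$. It has relaxation time $O(1)$. Apply Lemma 7 with $\kappa=\tau/\tau_0$, using the star for nodes and the clique for triangles. Since $H$ resembles $\mathbf d$, we have $R_H=\tilde\Omega(R(n))$ in the first case and $R_H=\Omega(R(T_0^{2/3}))$ in the second.

If $R_H<4\ell$, the claim follows from the first part, which forces at least one call. Otherwise suppose that on $H$ the crawler stops within $R_H/(40\ell)$ calls with probability at least $1/2$. It then does so with a correct answer with probability at least $0.4$. Those calls meet a changed list with probability at most $0.1$. So on the modified graph, whose relaxation time is at most $\tau$, it gives the same answer with probability at least $0.3$. That answer is wrong there, a contradiction.

For each problem, take the hard graph for the larger of its terms. This proves Theorem 2. ∎
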